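# Dubiner distance, inscribed ellipses and affine rigidity of convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every bijection between two convex bodies of $\mathbb R^d$ that does not increase the Dubiner distance is affine. No smoothness, strict convexity or symmetry is assumed. Hence the Dubiner distance, which governs the construction of norming meshes, is a complete affine invariant of a convex body, and its isometries are exactly the affine symmetries. Analogous results hold for the Baran distance and for the statistical fidelity. The proof combines convex duality for inscribed ellipses, an almost everywhere defined symplectic flow, and a tangential Bernstein inequality which forces the map to be algebraic.

**2020 AMS subject classification:** 41A17, 52A20, 53C24, 32U35.

**Keywords:** Dubiner distance, Baran metric, norming mesh, inscribed ellipses, isometric rigidity, convex bodies.

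## 1 Introduction

The sampling of polynomials on a compact set $K\subset\mathbb R^d$ is controlled by the *Dubiner distance* [8],

$$\mathrm{dub}_K(x,y)=\sup_{\deg p\ge1,\ \|p\|_K\le1}\frac{|\arccos p(x)-\arccos p(y)|}{\deg p}. \tag{1}$$

We recall that a subset of $K$ with covering radius at most $\theta/n$ in this distance, $\theta<\pi/2$, is *norming* for degree $n$ with constant $1/\cos\theta$. Piazzon and Vianello [18] used this fact to minimize polynomials on $C^2$ convex bodies, up to a fraction $\varepsilon$ of their range, with $\mathcal O((n/\sqrt\varepsilon)^d)$ samples. By a related distance, Dai and Prymak [7] later obtained norming meshes of cardinality $\mathcal O(n^d)$ on every convex body.

Explicit formulas for (1) are rare, so meshes are often obtained by a change of variables. A map of $K$ onto $\widetilde K$ with Lipschitz constant $L$ for the Dubiner distances multiplies covering radii by at most $L$. Two changes of variables occur in [18]. The affine normalization by the Loewner ellipsoid costs nothing, since (1) is affinely invariant. The estimate for the radial parametrization involves a factor that depends on the body. One may ask whether a nonlinear change of variables can ever be free of loss, and whether two essentially different bodies can have the same Dubiner geometry. We show that both answers are negative.

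**Theorem 1.** *Let $K,\widetilde K\subset\mathbb R^d$ be convex bodies and let $f:K\to\widetilde K$ be a bijection such that*

$$\mathrm{dub}_{\widetilde K}(f(x),f(y))\le \mathrm{dub}_K(x,y),\qquad\forall x,y\in K .$$

*Then $f$ is the restriction of an invertible affine map.*

We derive this from an infinitesimal statement. An *inscribed ellipse* is a possibly degenerate curve $r(\theta)=r_0+r_1\cos\theta+r_2\sin\theta$ contained in $K$. Following Sarantopoulos [19], for $x\in\operatorname{int}K$ and $w\in\mathbb R^d$ we set

$$\delta_K(x,w)=\inf\{\lambda>0:\ r(0)=x,\ r'(0)=w/\lambda\ \text{ for some inscribed ellipse } r\}. \tag{2}$$

Burns, Levenberg, Ma'u and Révész [6] proved that this is the *Baran metric* of pluripotential theory. The associated length distance on $\operatorname{int}K$ is the *Baran distance* $\mathrm{bar}_K$.

**Theorem 2.** *Let $K,\widetilde K\subset\mathbb R^d$ be convex bodies and let $f:\operatorname{int}K\to\operatorname{int}\widetilde K$ be a locally Lipschitz bijection such that, for almost every $x$,*

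$$\delta_{\widetilde K}(f(x),Df(x)w)\le\delta_K(x,w),\qquad\forall w\in\mathbb R^d. \tag{3}$$

*Then $f$ is affine. In particular, a bijection between the interiors that does not increase the Baran distance is affine.*

These distances were studied by Bos, Levenberg and Waldron [3, 4]. For the Baran metric, the ball and the simplex are portions of spheres (cf. also [17]), and their isometries can be read off from this description. We know of no earlier rigidity result for general convex bodies.

There are two instructive analogues. For the Hilbert distance, which is projectively invariant, the corresponding statement is false: some bodies have non-projective isometries, cf. [11, 21]. For the body of density matrices, Molnár [16] proved that the bijections preserving the fidelity are unitary or antiunitary conjugations, and hence affine. Corollary 2 extends this affinity to all convex bodies.

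Notice that Theorems 1 and 2 are global. Already the disk has local isometries that are not affine (Section 6). Moreover, $\delta_K$ need not be smooth or strictly convex, and geodesics are in general not unique.

In Section 2 we reduce both theorems to the case of Baran isometries. In Section 3 we show that almost every covector determines a unique ellipse, and that the resulting flow is symplectic. In Section 4 we prove that an isometry preserves the interior arcs of these ellipses and is algebraic. In Section 5 we show that it also respects their contacts with the boundary, and we conclude by Liouville's theorem. Section 6 contains some consequences and an example.

For $d=1$ both theorems are obvious, since $\arccos$ maps $[-1,1]$ isometrically onto $[0,\pi]$. We therefore assume $d\ge2$.

## 2 Inscribed ellipses and the Dubiner distance

We use three facts from [6, Thms. 1.1 and 4.1, Prop. 3.3, formula (3.2)].

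- The function $\delta_K$ is continuous, and it is a norm in $w$.
- The Bernstein–Szegő inequality on inscribed ellipses gives $\mathrm{dub}_K\le\mathrm{bar}_K$ on $\operatorname{int}K$.
- If $B_x^*$ is the unit ball of the norm dual to $\delta_K(x,\cdot)$, then for every convex body

$$\mu_K(E):=\int_{E\cap\operatorname{int}K}\operatorname{vol}(B_x^*)\,dx\quad\text{satisfies}\quad \mu_K(K)=\frac{(2\pi)^d}{d!}. \tag{4}$$

It is convenient to homogenize. Let $N=d+1$ and let $u$ be the additional coordinate of $\mathbb R^N$. We place the points of $\mathbb R^d$ in $\{u=1\}$ and its vectors in $\{u=0\}$. Let $\mathcal C$ be the cone over $K$. Its dual cone $\mathcal C^*$ consists of the affine functions that are nonnegative on $K$. A *partition* is a finite family of nonzero $e_i\in\mathcal C^*$ with $\sum e_i=u$.

A parabola

$$X(\sigma)=x+2\sigma v+\sigma^2y,\qquad x\in\operatorname{int}\mathcal C,$$

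is *admissible* if $X(\mathbb R)\subset\mathcal C$. Equivalently, $e(v)^2\le e(x)e(y)$ for all $e\in\mathcal C^*$.

Suppose that $\kappa^2=u(x)u(y)-u(v)^2>0$. Write $u(X(\sigma))=|\alpha+\sigma\zeta|^2$ with $\operatorname{Im}(\zeta/\alpha)>0$, and put $\theta=2\arg(\alpha+\sigma\zeta)$. Then

$$r(\theta)=\frac{X(\sigma)}{u(X(\sigma))},\qquad \frac{d\theta}{d\sigma}=\frac{2\kappa}{u(X(\sigma))}, \tag{5}$$

defines an inscribed ellipse, the *ellipse of* $X$. Up to an additive constant, the change of parameter depends only on $u\circ X$. Conversely, an inscribed ellipse with $r(0)\in\operatorname{int}K$ gives the admissible parabola

$$(1+\sigma^2)\,r(2\arctan\sigma)=r(0)+2\sigma r'(0)+\sigma^2r(\pi).$$

**Lemma 1.** *Let $g$ be continuous and positively homogeneous of degree one on $\mathcal C^*$. Then $\sum g(e_i)$ attains a minimum $m$ over all partitions, and there is $w\in\mathbb R^N$ with $u(w)=m$ and $e(w)\le g(e)$ on $\mathcal C^*$. For every minimizing partition, $e_i(w)=g(e_i)$.*

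*Proof.* The minimum exists by Carathéodory's theorem and compactness. The function $b\mapsto\inf\{\sum g(e_i):e_i\in\mathcal C^*,\ \sum e_i=b\}$ is finite and sublinear on $\mathcal C^*$. Take for $w$ a subgradient at the interior point $u$. The last claim follows by summation. □

Carathéodory's theorem also gives the following fact. Let $h_1,h_2$ be continuous on a compact interval $J$. Then the pairs $(\sum h_1(t_i)e_i,\sum h_2(t_i)e_i)$, over all partitions and all $t_i\in J$, form a compact convex set.

For $x\in\operatorname{int}\mathcal C$ and $v\in\mathbb R^N$, Lemma 1 with $g(e)=-e(v)^2/e(x)$ gives

$$I_x(v):=\max_{(e_i)}\sum_i\frac{e_i(v)^2}{e_i(x)}=\min\{u(y):\ x+2\sigma v+\sigma^2y\text{ is admissible}\}. \tag{6}$$

By the correspondence between parabolas and ellipses,

$$\delta_K(x,w)^2=I_x(w),\qquad x\in\operatorname{int}K,\ w\in\mathbb R^d. \tag{7}$$

For density matrices, $I_x$ is the maximal Fisher information of Braunstein and Caves [5]. The next proposition is known for centrally symmetric bodies, cf. [6, Prop. 3.1]. We need it for all bodies, so we include a proof.

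**Proposition 1.** *For $x\in\operatorname{int}K$ we have $\mathrm{dub}_K(x,x+w)=\delta_K(x,w)+o(|w|)$ as $w\to0$. The same holds for $\mathrm{bar}_K$.*

*Proof.* The upper bounds follow from $\mathrm{dub}_K\le\mathrm{bar}_K$ and the continuity of $\delta_K$. For the lower bound, fix $w$ with $\delta_K(x,w)=1$. By compactness of the set of such $w$, it suffices to find polynomials $q$ for which $|\partial_wq(x)|/(\deg q\,\|q\|_K)$ is arbitrarily close to 1.

Take a maximizing partition $e_1,\dots,e_k$ for $I_x(w)$, and let $z(y)=(\sqrt{e_i(y)})_i\in S^{k-1}$. The vectors $z^0=z(x)$ and $z^1=2\partial_wz(x)$ are orthonormal. Given $\eta>0$, approximate a bump function supported in the open positive orthant. This gives a real polynomial $\chi$ with $\chi(z^0)=1$ and $\sum_\epsilon|\chi(\epsilon z)|\le1+\eta$ on the sphere, where $\epsilon$ runs over the sign changes of the coordinates. Put

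$$q=\sum_\epsilon\chi(\epsilon z)\operatorname{Im}\big(\epsilon z\cdot(z^0+\mathrm iz^1)\big)^{2n}.$$

This is even in each $z_i$, so it is a polynomial in $y$ of degree at most $n+\deg\chi$. Moreover $\|q\|_K\le1+\eta$. The term $\epsilon=\mathrm{id}$ contributes $n$ to $\partial_wq(x)$, and the other terms contribute at most $\eta n+\mathcal O(1)$ in modulus. Let $n\to\infty$ and then $\eta\to0$. □

We observe that **Theorem 2 implies Theorem 1**. Indeed, $\mathrm{dub}_K$ is continuous, because degrees above $n$ contribute at most $\pi/n$ to (1). Linear polynomials show that $\mathrm{dub}_{\widetilde K}(x,y)\ge c|x-y|$. So the map in Theorem 1 is a homeomorphism, and it sends interior onto interior. It is locally Lipschitz there because $\mathrm{dub}_K\le\mathrm{bar}_K$, and (3) follows from Proposition 1. The last sentence of Theorem 2 follows from (3) in the same way.

**Proposition 2.** *A locally Lipschitz bijection $f:\operatorname{int}K\to\operatorname{int}\widetilde K$ satisfying (3) is locally bi-Lipschitz, preserves the Baran distance, and extends to a homeomorphism $K\to\widetilde K$.*

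*Proof.* By invariance of domain, $f$ is a homeomorphism of the interiors. By (3), $Df(x)^T\widetilde B^*_{f(x)}\subset B_x^*$. By the area formula and (4), the volumes of these two convex sets have the same integral in $x$. Hence the sets coincide, and (3) is an equality, for almost every $x$.

Fix a closed ball $B\subset\operatorname{int}\widetilde K$. At almost every point of $f^{-1}(B)$ we have $|Df\,w|\ge c|w|$ for all $w$. Fix a direction and apply the coarea formula [9, §3.2] to $f$ followed by the projection along that direction. For almost every line $\ell$ in that direction, $f^{-1}(\ell\cap B)$ is rectifiable and the bound holds at $\mathcal H^1$-almost all of its points. The area formula then gives

$$|y_1-y_2|\ge c\,\mathcal H^1(f^{-1}[y_1,y_2])\ge c\,|f^{-1}(y_1)-f^{-1}(y_2)|,\qquad y_1,y_2\in\ell\cap B.$$

By continuity, $f^{-1}$ is Lipschitz on $B$. Both $f$ and $f^{-1}$ now have isometric differentials almost everywhere, for continuous metrics. Hence they preserve the length distance.

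Finally, $|\nabla e|\le e(x)/\operatorname{dist}(x,\partial K)$ for $e\in\mathcal C^*$. In particular $\sum|\nabla e_i|\le C$ for every partition, and (7) gives

$$c|w|\le\delta_K(x,w)\le C|w|\operatorname{dist}(x,\partial K)^{-1/2}.$$

Join $x$ and $y$ through their images under a homothety of ratio $1-c|x-y|$ about a fixed interior point. We get $c|x-y|\le\mathrm{bar}_K(x,y)\le C|x-y|^{1/2}$. Thus $f$ and $f^{-1}$ are uniformly continuous. □

## 3 Trajectories on general convex bodies

Let $\Omega=\operatorname{int}\mathcal C\times(\mathbb R^N)^*$, with Lebesgue measure and the standard symplectic form. A *trajectory* from $p=(x,a)\in\Omega$ consists of an admissible parabola $X$ with $X(0)=x$, a partition $(e_i)$, and distinct real numbers $t_i$, such that

$$a=\sum_it_ie_i,\qquad e_i(X(\sigma))=e_i(x)(1+\sigma t_i)^2. \tag{8}$$

We set

$$A(\sigma)=\sum_i\frac{t_i}{1+\sigma t_i}\,e_i,\qquad H=\sum_it_i^2e_i(x)=u(y)=a(v).$$

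Note that $u(v)=a(x)$. By the Cauchy–Schwarz inequality,

$$a(w)^2\le H\,I_x(w),\qquad\forall w\in\mathbb R^N. \tag{9}$$

Admissibility gives $|v|^2\le Cu(x)H$. Hence $H$ is comparable to $|a|^2$, locally uniformly in $x$, and $v,y$ are locally bounded in terms of $p$.

Three symmetries follow directly from (8).

- If $X(s)\in\operatorname{int}\mathcal C$, then $(X(s+\cdot),A(s+\cdot))$ is a trajectory from $(X(s),A(s))$.
- Replacing $a$ by $\lambda a$, $\lambda\ne0$, replaces $t_i$ by $\lambda t_i$ and $X(\sigma)$ by $X(\lambda\sigma)$.
- Replacing $a$ by $a+\lambda u$ replaces $t_i$ by $t_i+\lambda$, $v$ by $v+\lambda x$, and $y$ by $y+2\lambda v+\lambda^2x$.

For $x,x_1\in\mathcal C$ we also define

$$\varphi(x,x_1)=\min_{(e_i)}\sum_i\sqrt{e_i(x)e_i(x_1)},\qquad \mathcal D(x,x_1)=u(x)+u(x_1)-2\varphi(x,x_1). \tag{10}$$

The function $\mathcal D$ is jointly convex and lower semicontinuous. The function $\varphi$ is known as the *fidelity* [12]. For density matrices, the duality used below goes back to [20, 10].

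**Lemma 2.** *(i) For every $p\in\Omega$, the pairs $(X,A)$ given by the trajectories from $p$ form a nonempty convex set.*

*(ii) Let $(x,x_1)$ belong to a suitable neighbourhood of the diagonal of $\operatorname{int}\mathcal C\times\operatorname{int}\mathcal C$, and let $h>0$. Then $(-a,a_1)$ is a subgradient of $\mathcal D/h$ at $(x,x_1)$ if and only if some trajectory from $(x,a)$ satisfies*

$$X([0,h])\subset\operatorname{int}\mathcal C,\qquad X(h)=x_1,\qquad A(h)=a_1 .$$

*(iii) If in addition $x,x_1\in K$, then $\mathrm{bar}_K(x,x_1)=2\arccos\varphi(x,x_1)$.*

*Proof.* (i) We have

$$I_x(v)=\max\sum_i\big(2t_ie_i(v)-t_i^2e_i(x)\big),$$

over partitions and real $t_i$, the optimal choice being $t_i=e_i(v)/e_i(x)$. Locally in $v$, this is a maximum over a compact convex set of affine functions. So the subgradients of $I_x$ are the forms $2\sum t_ie_i$ given by maximizers.

Since $I_x$ grows quadratically, $2a$ is a subgradient at some $v$. Take $y$ minimal in (6), and merge the terms with equal $t_i$. The last claim of Lemma 1 yields (8).

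Now take any admissible $X$ with $X(0)=x$, and any partition with a representation $a=\sum t_ie_i$. Then

$$\sum_it_i^2e_i(x)-\big(2a(v)-u(y)\big)=\sum_ie_i(y-2t_iv+t_i^2x)\ge0,$$

with equality exactly when (8) holds. So a trajectory is any pair formed by a maximizer of $2a(v)-u(y)$ and a minimizer of $\sum t_i^2e_i(x)$. The maximizers form a convex set. The weighted union of two minimizers is a minimizer, and it gives the corresponding convex combination of the functions $A$.

(ii) By the arithmetic–geometric mean inequality,

$$\frac{\mathcal D(x,x_1)}h=\max\sum_i\Big(-t_ie_i(x)+\frac{t_i}{1+ht_i}\,e_i(x_1)\Big),$$

over partitions and numbers with $1+ht_i>0$. As in (i), the subgradients correspond to the maximizers. These are the minimizing partitions in (10), with $e_i(x_1)=(1+ht_i)^2e_i(x)$.

Given a maximizer, Lemma 1 provides $w$ with $u(w)=\varphi(x,x_1)$ and $e(w)\le\sqrt{e(x)e(x_1)}$, with equality for the $e_i$. Let $\eta=|x_1-x|$. Locally uniformly in $x$, the vector $(1+C\eta)x-w$ lies in $\mathcal C$ and has $u$-coordinate $\mathcal O(\eta)$. Hence $w=x+\mathcal O(\eta)$, and $w\in\mathcal C$ for small $\eta$. Then

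$$X(sh)=(1-s)^2x+2s(1-s)w+s^2x_1$$

is admissible and gives the required trajectory.

Conversely, a trajectory as in the statement has $1+ht_i>0$. By admissibility, $w=x+hv$ satisfies $e(w)\le\sqrt{e(x)e(x_1)}$, with equality for the $e_i$. So its partition is minimizing in (10).

(iii) By (7), every map $x\mapsto2(\sqrt{e_i(x)})_i$ into the sphere of radius 2 is 1-Lipschitz for $\mathrm{bar}_K$. Thus $\mathrm{bar}_K\ge2\arccos\varphi$. On the other hand, the ellipse of the parabola just constructed has speed at most 1 by (2). It joins $x$ to $x_1$ in $\operatorname{int}K$ in time $2\arccos u(w)$. □

We call a function on $\Omega$ *countably Lipschitz* if almost all of $\Omega$ is a countable union of measurable sets on each of which it is Lipschitz. Such functions have approximate differentials almost everywhere, and these obey the usual rules. Two such functions have the same differential almost everywhere on the set where they agree [9, §3.1].

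**Proposition 3.** *For almost every $p\in\Omega$ there is exactly one trajectory from $p$, and all its $t_i$ are nonzero. With $\tau_i=-1/t_i$, it satisfies*

$$A(\sigma)=\sum_i\frac{e_i}{\sigma-\tau_i},\qquad e_i(X(\sigma))=e_i(y)(\sigma-\tau_i)^2. \tag{11}$$

*On each set where the number of terms is constant, $v,y,\tau_i,e_i$ are countably Lipschitz functions of $p$.*

*Let $\Phi_\sigma(p)=(X(\sigma),A(\sigma))$. For almost every $p$, the matrix $d\Phi_\sigma(p)$ is rational in $\sigma$, has finite poles only at the $\tau_i$, and is symplectic for all other $\sigma$. For every real $\sigma$, the map $\Phi_\sigma:\Omega\to\Omega$ is defined almost everywhere and preserves the measure.*

*Proof.* Let $p$ range in a relatively compact open subset of $\Omega$, and let $h>0$ be small and rational. We use Minty's Lipschitz parametrization [15] of the graph of the subdifferential of $\mathcal D/h$,

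$$q\mapsto(\operatorname{prox}q,\ q-\operatorname{prox}q),\qquad q\in\mathbb R^{2N}.$$

The proximal map is a gradient, so its differential is symmetric almost everywhere. In the notation of Lemma 2, this says that $da\wedge dx=da_1\wedge dx_1$ on the graph.

Apply the area formula to the Lipschitz map $\pi:q\mapsto(x,a)$. Almost every $p$ has at most countably many preimages, and at all of them the parametrization is differentiable and $\det D\pi\ne0$. By Lemma 2, the points $(x_1,a_1)$ above $p$ with $x_1$ near $x$ form the convex set of all $(X(h),A(h))$. Being countable, this set is a single point.

The set $\{\det D\pi\ne0\}$ is a countable union of sets on which $\pi$ is bi-Lipschitz [9, 3.2.2]. Hence $\Phi_h$ is countably Lipschitz, with symplectic differential.

The values at small rational $h$ determine the rational functions $X$ and $A$, and so the trajectory. By the third symmetry, each line $\{(x,a+\lambda u)\}$ on which uniqueness holds contains only finitely many points with some $t_i=0$. These points form a null set by Fubini's theorem.

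The vectors $v,y$ depend linearly on three values of $X$. If there are $k$ terms, the map

$$(\tau_i,e_i)_i\mapsto(A(h_1),\dots,A(h_{2k}))$$

is an immersion. Indeed, a variation $\sum\dot e_i/(\sigma-\tau_i)+\sum e_i\dot\tau_i/(\sigma-\tau_i)^2$ has a numerator of degree less than $2k$, so it vanishes identically if it has $2k$ zeros. An immersion is locally bi-Lipschitz, hence $\tau_i,e_i$ are countably Lipschitz.

Differentiating $X(\sigma)$ and (11) shows that $d\Phi_\sigma$ is rational with the stated poles. It is symplectic for infinitely many $\sigma$, and therefore identically.

Finally, fix $\sigma\ne0$. The set where some $\tau_i=\sigma$ is null, by the second symmetry and Fubini's theorem. Since $\Phi_\sigma$ has Jacobian 1, preimages of null sets are null. Thus, for almost every $p$, the point $\Phi_\sigma(p)$ lies in $\Omega$ and has a unique trajectory, and $\Phi_{-\sigma}\Phi_\sigma(p)=p$. The area formula gives the invariance of the measure. □

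By (11), the points $z_i=X(\tau_i)/u(X(\tau_i))$ lie on $\partial K$. We call them the *contact points*. Here we discard the null set $a\in\mathbb Ru$, outside which $\kappa>0$ and (5) applies.

To control the contact points, normalize $K$ affinely so that $B(0,1)\subset K\subset B(0,d)$. Put

$$\varrho(x,y)=\max_\ell\big|\sqrt{\ell(x)}-\sqrt{\ell(y)}\big|,$$

where $\ell$ runs over the affine functions with $|\nabla\ell|=1$ and $\min_K\ell=0$. Dai and Prymak [7, Thm. 2.2] proved that for every $z\in K$ and every $n$ there is a polynomial $q$ of degree at most $n$ with

$$q(z)=1,\qquad 0\le q(x)\le C\exp\big(-c\sqrt{n\varrho(x,z)}\big),\quad\forall x\in K, \tag{12}$$

where $c,C>0$ depend only on $d$.

**Lemma 3.** *Let $Z\subset\mathbb R^d$ be an algebraic set of dimension at most $d-2$, and let $Z_\rho$ be the $\rho$-neighbourhood of $Z\cap K$ in $(K,\varrho)$. Then $\mu_K(Z_\rho)=o(\rho)$ as $\rho\to0$.*

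*Proof.* Take a maximal $\rho$-separated subset of $Z\cap K$, with $M$ points. Since $\varrho(x,y)\le|x-y|^{1/2}$, we have $M\le C\rho^{-2d}$. Let $n=\lceil\rho^{-1}\log^3(1/\rho)\rceil$. For small $\rho$, the polynomials (12) centered at these points have a strictly diagonally dominant evaluation matrix. They are therefore independent on $Z$, and $M=\mathcal O(n^{d-2})$.

The set $Z_\rho$ is covered by $M$ closed $\varrho$-balls $L$ of radius $2\rho$. Each $L$ is a convex body, being an intersection of $K$ with slabs. On $L$, every $\ell$ has range $[\alpha,\beta]$ with $\sqrt\beta-\sqrt\alpha\le4\rho$. Using a two-term partition for $L$ in (7), we get

$$\ell(w)^2\le\delta_L(x,w)^2(\ell(x)-\alpha)(\beta-\ell(x))\le16\rho^2\,\delta_L(x,w)^2\,\ell(x).$$

In a partition for $K$ we can write $e_i=\lambda_i\ell_i+c_i$ with $\lambda_i,c_i\ge0$. Evaluation at the origin gives $\sum\lambda_i\le1$. Hence $\delta_K\le4\rho\,\delta_L$ on $\operatorname{int}L$, and (4) gives

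$$\mu_K(L)\le(4\rho)^d\mu_L(L)=C\rho^d.$$

Thus $\mu_K(Z_\rho)=\mathcal O(\rho^2\log^{3d}(1/\rho))$. □

**Proposition 4.** *Let $Z$ be as in Lemma 3 and let $P$ be a polynomial on $\mathbb R^d$. For almost every $p\in\Omega$:*

*(a) $X(\sigma)\in\partial\mathcal C$ only at the times $\tau_i$, and $y\in\operatorname{int}\mathcal C$;*

*(b) no contact point lies in $Z$;*

*(c) if $P$ vanishes along the ellipse to order at least 3 at a contact point $z_i$, then $\nabla P(z_i)=0$.*

*Proof.* Suppose that every trajectory from a set $E$ spends time at least $\rho$ in a set $\mathcal U_\rho\subset\Omega$ while $|\sigma|\le R$. The invariance of the measure gives

$$\rho\,|E|\le2R\,|\mathcal U_\rho|. \tag{13}$$

(a) Consider the $p$ in a compact set such that $X(\sigma_0)\in\partial\mathcal C$ for some $\sigma_0$ with $|\sigma_0|\le R-1$ and $\min_i|\sigma_0-\tau_i|\ge1/R$. If $e$ is a unit supporting form at $X(\sigma_0)$, then $e(X(\sigma))=e(y)(\sigma-\sigma_0)^2$. For $|\sigma-\sigma_0|\le\rho$, the point $X(\sigma)$ is thus within $\mathcal O(\rho^2)$ of $\partial\mathcal C$, while $X(\sigma)$ and $A(\sigma)$ stay bounded. So (13) holds with $|\mathcal U_\rho|=\mathcal O(\rho^2)$, and these $p$ form a null set.

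The third symmetry replaces $y$ by $\lambda^2X(1/\lambda)$. So the assertion on $y$ follows by Fubini's theorem.

(b) By a countable exhaustion we may assume that $|\tau_i|\le R-1$, that $H\le R$, and that $u(X(\sigma))$ is bounded above and away from zero for $|\sigma|\le R$. Inscribed ellipses are uniformly Lipschitz for $\varrho$, since $\sqrt{\ell(r(\theta))}$ is a seminorm of $(\cos\frac\theta2,\sin\frac\theta2)$.

If $z_i\in Z$, the trajectory therefore stays above $Z_{C\rho}$ for $|\sigma-\tau_i|\le\rho$. By (9) and (7), the possible covectors above a point $x\in\operatorname{int}K$ lie in a set of volume $\mathcal O(\operatorname{vol}B_x^*)$. So (13) holds with $|\mathcal U_\rho|\le C\mu_K(Z_{C\rho})=o(\rho)$.

(c) Let $\widehat P$ be the homogenization of $P$, and let $s=\sigma-\tau_i$. On the set in question, $\widehat P(X(\sigma))=s^3Q(\sigma)$, where the polynomial $Q$ has countably Lipschitz coefficients. At almost every point of this set, differentiation in $p$ gives, as $s\to0$,

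$$d\,\widehat P(X(\sigma))=\mathcal O(s^2)\,d\tau_i+\mathcal O(s^3),\qquad dA(\sigma)=\mathcal O(s^{-2})\,d\tau_i+\mathcal O(s^{-1}).$$

Since $\{\tau_i,\tau_i\}=0$, the Poisson bracket $\{\widehat P(X(\sigma)),A(\sigma)\}$ is $\mathcal O(s)$. Since $d\Phi_\sigma$ is symplectic, this bracket equals $\nabla\widehat P(X(\sigma))$. Let $s\to0$. □

## 4 Isometries in the interior

From now on $f:K\to\widetilde K$ is as in Proposition 2, and a tilde marks the objects attached to $\widetilde K$. The roles of $f$ and $f^{-1}$ are symmetric. Define

$$F(x)=u(x)\,f(x/u(x)),\qquad F_*(x,a)=(F(x),\ a\circ DF(x)^{-1}).$$

Then $F$ maps $\mathcal C\setminus\{0\}$ onto $\widetilde{\mathcal C}\setminus\{0\}$ and preserves $u$. The map $F_*:\Omega\to\widetilde\Omega$ is defined almost everywhere and preserves the measure. By Lemma 2(iii) and homogeneity,

$$\widetilde{\mathcal D}(F(x),F(x_1))=\mathcal D(x,x_1) \tag{14}$$

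in a neighbourhood of the diagonal of $\operatorname{int}\mathcal C\times\operatorname{int}\mathcal C$.

Consider on the disjoint union of $\Omega$ and $\widetilde\Omega$ the maps $\Phi_q,\widetilde\Phi_q$ with $q\in\mathbb Q$, the maps $F_*^{\pm1}$, and the reversal $(x,a)\mapsto(x,-a)$. We call a point, and its trajectory, *generic* if it and all its images under finite compositions of these maps are defined and avoid the exceptional null sets of Section 3. Proposition 4(b),(c) will be applied to countably many sets $Z$ and one polynomial $P$, chosen in Section 5 and depending only on $f$. Almost every point is generic, and all the maps above preserve genericity.

**Proposition 5.** *Let $X$ be generic and let $J$ be a component of $\mathbb R\setminus\{\tau_i\}$. On $J$, the curve $F\circ X$ coincides with a time shift of a generic parabola of $\widetilde{\mathcal C}$.*

*Proof.* Let $p=(x,a)$ be generic, write $F_*p=(F(x),\tilde a)$, and let $h>0$ be small. By Lemma 2(ii), $-a$ is a subgradient of $\mathcal D(\cdot,X(h))/h$ at $x$. By (14) and the differentiability of $F$ at $x$,

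$$\widetilde{\mathcal D}(F(x)+w,F(X(h)))\ge\widetilde{\mathcal D}(F(x),F(X(h)))-h\tilde a(w)+o(|w|).$$

By convexity, $-\tilde a$ is a partial subgradient of $\widetilde{\mathcal D}/h$. By the Hahn–Banach theorem it extends to a full subgradient. Lemma 2(ii) and uniqueness now give $F(X(h))=\widetilde X(h)$, where $\widetilde X$ is the parabola from $F_*p$.

The range of $h$ is uniform for $p$ in compact sets. Apply this at the points $\Phi_q(p)$ with $q\in J\cap\mathbb Q$. The resulting intervals overlap, so all the parabolas obtained coincide on $J$. □

**Lemma 4.** *For every $x\in\operatorname{int}K$ and every unit vector $\xi$ there is an inscribed ellipse $r$ with*

$$r(0)=x,\qquad\xi\cdot r'(0)\ge\operatorname{dist}(x,\partial K),$$

*such that $f\circ r$ is a trigonometric polynomial of degree at most 1 on each interval $J\subset(-\pi,\pi)$ with $0\in J$ and $r(J)\subset\operatorname{int}K$.*

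*Proof.* Let $a$ be the affine function with $a(x)=0$ and gradient $\xi$. Approximate $(x,a)$ by generic points. The corresponding parabolas $X_j$ have bounded coefficients. So do their images $\widetilde X_j$ from Proposition 5, since they are admissible and $u\circ\widetilde X_j=u\circ X_j$.

Limits $X,\widetilde X$ along a subsequence satisfy $F\circ X=\widetilde X$ on the component of $0$ in $X^{-1}(\operatorname{int}\mathcal C)$. In the limit $u(v)=0$ and $a(v)=u(y)=H$, and (9) holds. Hence the ellipse of $X$ satisfies

$$\xi\cdot r'(0)=\sqrt H\ge1/\delta_K(x,\xi)\ge\operatorname{dist}(x,\partial K).$$

The ellipses of $X$ and $\widetilde X$ use the same parameter $\theta=2\arctan(\sqrt H\sigma)$, which proves the claim. □

**Lemma 5.** *Let $U\subset\operatorname{int}K$ be open and connected, and let $\Psi$ be real analytic on $U\times\mathbb R^d$. If $\Psi(x,f(x))$ vanishes on a nonempty open subset of $U$, then it vanishes on $U$.*

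*Proof.* Let $O$ be the interior of the zero set. If $O\ne U$, there is an open ball $B\subset O$ with a boundary point $x_0\in U\setminus O$. Apply Lemma 4 at points $x$ near $x_0$, with $\xi$ the inner normal of $B$ at $x_0$.

Since $|r'|,|r''|\le\operatorname{diam}K$, these ellipses enter $B$ before leaving $U$. Along them $\Psi(r,f(r))$ is analytic and vanishes on an interval. So it vanishes at $\theta=0$. Thus $x_0\in O$, a contradiction. □

The next proof uses a norming mesh on the graph of $f$. The principle that a tangential inequality of exponent 1 forces algebraicity is that of Bos, Levenberg, Milman and Taylor [2]. Here the graph is only known to be locally Lipschitz, so we argue directly.

**Proposition 6.** *For every component $f_j$ of $f$ there is an irreducible real polynomial $Q_j(x,t)$ such that $Q_j(x,f_j(x))=0$ on $K$.*

*Proof.* Let $B_R\subset\operatorname{int}K$ be a closed ball, centered at the origin after a translation. Let $W_n$ be the space of polynomials of degree at most $n$ in $(x,f_j(x))$, restricted to $B_R$. Along the arcs of Lemma 4, its elements are trigonometric polynomials of degree at most $n$.

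We use two classical inequalities [1, §5.1]. A trigonometric polynomial of degree $n$, bounded by 1 on an interval of fixed length, is bounded by $C^n$ everywhere. Its derivative at the midpoint is at most $Cn$.

For $R/2\le|x|\le R$, take $\xi=-x/|x|$ in Lemma 4. Then $|r(\theta)|^2\le|x|^2-c\theta$ for $0\le\theta\le\theta_0$, where $c,\theta_0>0$ do not depend on $x$. The first inequality, applied on $[\theta_0/2,\theta_0]$, gives $R_1<R$ and $C_1$ such that

$$\|\psi\|_{B_R}\le C_1^n\|\psi\|_{B_{R_1}},\qquad\forall\psi\in W_n.$$

Choose $R_2\in(R_1,R)$ with $C_1(R^2-R_2^2)<R^2-R_1^2$. Then $\chi=(R^2-|x|^2)^n\psi\in W_{3n}$ attains its maximum modulus on $B_R$ in $B_{R_2}$.

At a point of $B_{R_2}$ where $\chi$ is differentiable and $\nabla\chi\neq0$, apply Lemma 4 in the direction of $\nabla\chi$. The ellipse stays in $B_R$ on a fixed interval centered at $0$. The second inequality gives

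$$|\nabla\chi|\le Cn\|\chi\|_{B_R}\quad\text{almost everywhere in }B_{R_2}.$$

Since $\chi$ is Lipschitz, a $c/n$-net of $B_{R_2}$ is norming for these functions when $c$ is small. Consequently $\dim W_n=\mathcal O(n^d)$.

For large $n$ this is less than $\binom{n+d+1}{d+1}$. So a nonzero polynomial vanishes on the graph of $f_j$ over $B_R$. By Baire's theorem, one of its irreducible factors does so over a smaller ball. Lemma 5 concludes the proof. □

## 5 Isometries at the boundary

Let $P$ be the square-free part of the product of the leading coefficients and discriminants, with respect to $t$, of $Q_1,\dots,Q_d$. Let $\widetilde P$ be the analogous polynomial for $f^{-1}$. Both are nonzero.

Near a point $z\in K$ with $P(z)\ne0$, the roots of each $Q_j$ are distinct analytic functions. By continuity, $f$ is there the restriction of an analytic map. The same holds for $f^{-1}$ where $\widetilde P\ne0$.

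The set $\{P=0,\nabla P=0\}$ has dimension at most $d-2$. Cover the rest of $\{P=0\}$ by countably many analytic charts $(\hat x,s)$ that extend to complex polydiscs centered on $s=0$. Here $\hat x$ consists of $d-1$ Cartesian coordinates and $s=\pm P(x)$, both signs being used.

For $s\ne0$ the roots of $Q_j$ are distinct. Hence, after a substitution $s=\omega^k$ with a suitable even $k$, each root is single valued and has an expansion

$$\sum_{l\ge l_0}c_l(\hat x)\,\omega^l,\qquad l_0\in\mathbb Z. \tag{15}$$

Substituting roots of $Q_1,\dots,Q_d$ for the variables of $\widetilde P$ gives further series of the same form.

The coefficients of all these series are analytic and algebraic, since they come from algebraic functions by differentiation and restriction. A coefficient that is not identically zero can vanish only where the constant term of its minimal polynomial vanishes. There are thus countably many algebraic sets of dimension at most $d-2$ outside which the following holds.

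**(G)** *If $P(z)=0$, then $\nabla P(z)\ne0$. Moreover, in every chart containing $z$, each coefficient of each of these series is either identically zero or nonzero at $\hat z$.*

We use these sets and this $P$ in Proposition 4. Then every contact point of a generic trajectory satisfies (G), and $P$ vanishes there along the ellipse to order at most 2.

**Proposition 7.** *Let $z$ be a contact point of a generic trajectory. There are an open ball $B$ centered at $z$ and analytic maps $g_0,g_2$ on $B$ such that*

$$f=g_0+|P|^{3/2}g_2\quad\text{on }K\cap B. \tag{16}$$

*If $g_2\not\equiv0$, then $P(z)=0$ and $P$ does not change sign on $K\cap B$.*

*Proof.* We may assume that $P(z)=0$. Let $\mathcal E$ be the set of ellipses of generic trajectories with a contact at $z$, parametrized so that this contact occurs at $\theta=0$. Define $\widetilde{\mathcal E}$ in the same way at $\tilde z=f(z)$. Both families are invariant under the reversal $\theta\mapsto-\theta$. By Propositions 4(a) and 5, applied to $f$ and $f^{-1}$, there is a bijection $r\mapsto\tilde r$ from $\mathcal E$ to $\widetilde{\mathcal E}$ such that

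$$f(r(\theta))=\tilde r(\theta)\quad\text{for small }\theta\ge0. \tag{17}$$

*Step 1: only square roots occur.* Fix $r\in\mathcal E$. Changing the sign of $P$ if necessary, we have

$$P(r(\theta))=\gamma\theta^m(1+\mathcal O(\theta)),\qquad\gamma>0,\quad m\in\{1,2\}.$$

Take $B$ inside a chart. Let $V$ be the component of $\{P>0\}\cap B\cap\operatorname{int}K$ that contains $r(\theta)$ for small $\theta>0$. On $V$, each $f_j$ is given by one series (15), with $\omega=P^{1/k}$.

By (G), each nonzero term of this series becomes, along $r$, the product of $\theta^{lm/k}$ and an analytic function that does not vanish at 0. The sum is analytic at 0 by (17). So no exponent $lm/k$ can be negative or fractional, as one sees from the first such exponent. Therefore

$$f=g_0+\sqrt P\,g_1\quad\text{on }V, \tag{18}$$

with $g_0,g_1$ real analytic on $B$.

If $g_1\equiv0$, Lemma 5 gives $f=g_0$ on $K\cap B$, and we are done. Otherwise some component $g_{1,j}$ is not identically zero. By Lemma 5,

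$$(f_j-g_{0,j})^2=P\,g_{1,j}^2\quad\text{on }B\cap\operatorname{int}K.$$

Thus $P\ge0$ on this set, and in fact $P>0$ because $\nabla P\ne0$. So (18) holds on all of $K\cap B$. For every $r\in\mathcal E$ we now have

$$P(r(\theta))=\nu(r)^2\theta^2+\mathcal O(\theta^3),\qquad\nu(r)>0,$$

and $\nu(r)$ is unchanged when $r$ is reversed. With $T=Dg_0(z)$ and $\beta=g_1(z)$, formulas (17) and (18) give

$$\tilde r\,'(0)=T\,r'(0)+\nu(r)\,\beta. \tag{19}$$

*Step 2: $\beta=0$.* Suppose first that $\widetilde P(\tilde z)\ne0$. Then $f^{-1}$ extends analytically near $\tilde z$, so $f^{-1}\circ\tilde r=r$ also for small $\theta<0$. Hence $f\circ r$ is differentiable at 0. By (18) this forces $\beta=0$.

Suppose next that $\widetilde P(\tilde z)=0$. Write $\widetilde P\circ f=\sum_lb_l(\hat x)P^{l/2}$. This is one of the series in (G), and it is not zero because $f$ is open in the interior. Its first nonzero coefficient satisfies $b_l(\hat z)\ne0$, and so $l\ge1$. Consequently

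$$\widetilde P(\tilde r(\theta))=b_l(\hat z)\,\nu(r)^l\,\theta^l+\mathcal O(\theta^{l+1}),\qquad\forall r\in\mathcal E.$$

Thus $\nu(r)$ is determined by the modulus of the leading Taylor coefficient of $\widetilde P\circ\tilde r$. This modulus is unchanged when $\tilde r$ is reversed.

Fix a value $\nu_0$ of $\nu$, and let $\mathcal E_0=\{r\in\mathcal E:\nu(r)=\nu_0\}$. We have shown that both $\mathcal E_0$ and its image in $\widetilde{\mathcal E}$ are invariant under reversal. By (19), the nonempty bounded set $S=\{Tr'(0):r\in\mathcal E_0\}$ satisfies

$$S=-S,\qquad S+\nu_0\beta=-(S+\nu_0\beta).$$

Hence $S+2\nu_0\beta=S$, and boundedness gives $\beta=0$.

*Step 3.* By Step 2, the coefficient of $P^{1/2}$ in each $f_j$ vanishes at $\hat z$. By (G) it vanishes identically. So $g_1=Pg_2$ with $g_2$ analytic. □

We can now conclude. The last step continues the variations of a geodesic to complex time, an idea familiar from the work of Lempert and Szőke [14] on the Monge–Ampère equation.

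*Proof of Theorem 2.* Let $X$ be generic. By Proposition 7, near each $\tau_i$ the curve $F(X(\sigma))$ is an analytic function plus $\mathcal O(|\sigma-\tau_i|^3)$. So the two parabolas given by Proposition 5 on the two sides of $\tau_i$ coincide. Therefore

$$\widetilde X(\sigma):=F(X(\sigma))$$

is a single quadratic polynomial on $\mathbb R$.

Moreover, $DF(X(\sigma))$ exists and is bounded for $\sigma\in\mathbb Q$. Near the $\tau_i$ this follows from (16). On compact sets away from them it holds because $F$ is locally Lipschitz. Near infinity it holds because $DF$ is homogeneous of degree zero and $X(\sigma)/\sigma^2\to y\in\operatorname{int}\mathcal C$.

Now differentiate with respect to the initial point $p$. For almost every $p$,

$$DF(X(\sigma))\,dX(\sigma)=d\widetilde X(\sigma),\qquad\forall\sigma\in\mathbb Q. \tag{20}$$

The right-hand side is quadratic in $\sigma$, since $\widetilde X$ is obtained by interpolation from three of its values.

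The inverse of a symplectic matrix depends linearly on its entries. So, by Proposition 3, $dX(\sigma)$ has a rational right inverse $Y(\sigma)$ whose finite poles are among the real numbers $\tau_i$. By (20), the rational matrix $d\widetilde X(\sigma)Y(\sigma)$ equals $DF(X(\sigma))$ on $\mathbb Q$. It has no non-real poles and is bounded on $\mathbb Q$. Hence it is constant.

Take an open subset of $\operatorname{int}\mathcal C$ on which $F$ is analytic. For almost every $x$ in it and almost every $a$, differentiation at $\sigma=0$ gives $D^2F(x)[v,\cdot]=0$.

These vectors $v$ span $\mathbb R^N$. Indeed, if a nonzero form $b$ annihilated them all, letting $a\to b$ would contradict $a(v)=H\ge c|a|^2$, since $v$ stays bounded. Thus $D^2F=0$ on an open set. So $f$ is affine on an open set, and by Lemma 5 it is affine on $K$. □

As observed in Section 2, this also proves Theorem 1.

## 6 Consequences and an example

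**Corollary 1.** *Let $K,\widetilde K\subset\mathbb R^d$ be convex bodies. Every map $K\to\widetilde K$ that preserves the Dubiner distance is affine and onto. In particular, the two bodies are isometric if and only if they are affinely equivalent, and the isometry group of $(K,\mathrm{dub}_K)$ is the affine symmetry group of $K$.*

*Proof.* Such a map is continuous and injective, so it sends interior into interior. By Proposition 1, (3) holds with equality. By the area formula and (4), the image has full $\mu_{\widetilde K}$-measure. Being compact, it equals $\widetilde K$, and Theorem 1 applies. □

**Corollary 2.** *Let $f:K\to\widetilde K$ be a bijection between convex bodies of $\mathbb R^d$ that does not decrease the fidelity (10). Then $f$ is affine.*

*Proof.* We have $\mathcal D(x,y)=\max\sum\big(\sqrt{e_i(x)}-\sqrt{e_i(y)}\big)^2$. Hence $c|x-y|^2\le\mathcal D(x,y)\le C|x-y|$ on each body, and $f$ is a homeomorphism. By Lemma 2(iii) and Proposition 1, it is locally Lipschitz in the interior and satisfies (3). □

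The Dubiner distance also recovers the topology of the space of affine shapes.

**Corollary 3.** *Let $K_j,K\subset\mathbb R^d$ be convex bodies. Then $(K_j,\mathrm{dub}_{K_j})\to(K,\mathrm{dub}_K)$ in the Gromov–Hausdorff sense if and only if suitable invertible affine images of the $K_j$ converge to $K$ in the Hausdorff distance.*

*Proof.* Suppose that $0\in\operatorname{int}K$ and $\lambda K\subset L\subset K$, with $L$ a convex body. Put $\eta=\arccos(2\lambda-1)$. As in [18], restriction to the segment $[0,x]$ shows that the distance from $x$ to $\lambda x$ is at most $\eta$, both in $K$ and in $L$. Monotonicity and affine invariance give

$$\mathrm{dub}_K(x,y)\le\mathrm{dub}_L(x,y)\le\mathrm{dub}_{\lambda K}(\lambda x,\lambda y)+2\eta=\mathrm{dub}_K(x,y)+2\eta,\qquad x,y\in L.$$

Since $L$ is also an $\eta$-net of $K$, the "if" part follows.

Conversely, affine classes of convex bodies form a compact space [13]. So every subsequence has a further subsequence whose affine images converge to a convex body $L$. By the first part, $L$ is isometric to $K$. By Corollary 1, it is an affine image of $K$. □

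We end with an example that shows the role of the boundary. On the unit disk, the Dubiner distance is the spherical distance between the vertical lifts of two points to the upper hemisphere [3]. A rotation of the sphere by a small angle $\alpha\ne0$ induces

$$f(x_1,x_2)=\Big(x_1\cos\alpha+\sqrt{1-x_1^2-x_2^2}\,\sin\alpha,\ x_2\Big).$$

This map preserves the distance between any two points of a smaller concentric disk. It sends arcs of extremal ellipses to such arcs, and it is algebraic, but it is not affine. It has exactly the form (18), with $P=1-|x|^2$ and $g_1\ne0$. So the local arguments of Section 4 cannot suffice, and the square root term excluded in Proposition 7 does occur for local isometries.

**Remark 1.** Theorem 1 fails for arbitrary compact sets. If $K$ is the set of the four vertices of a square, any two distinct points are at Dubiner distance $\pi$, so every permutation is an isometry.

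**Remark 2.** Corollary 3 comes from compactness and gives no rate. We also do not know whether Theorem 1 remains true for surjections that are not assumed to be injective.
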